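# Signal Recovery on Vertex-Transitive Graphs: Random Sampling Attains the Nyquist Rate in Mean Square at Low Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uniformly random samples are needed to recover a graph signal with $K$ frequency components. Designed sampling needs about $K$. The general guarantees for random sampling need order $K\log K$, or $K\log(1/\delta)$ for relative mean square error $\delta$. We show that, for any fixed $\varepsilon,\delta>0$, $(1+\varepsilon)K$ random samples give error $\delta$ with bounded noise amplification on every finite connected vertex-transitive graph. The conditions are that the band consists of whole eigenspaces, that $K$ is large, and that the largest Laplacian eigenvalue in the band is small. The thresholds depend only on $\varepsilon$ and $\delta$, but are not explicit. The result follows from an inverse theorem for arbitrary invariant bands: random sampling can miss the Nyquist rate only when the kernel of the band concentrates on a subgroup of index comparable to $K$. We apply this theorem to arbitrary frequency sets on prime-order rings and on tori, and show on a ring of cliques that the low-frequency condition cannot be dropped.

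## I. Introduction

A basic question in signal processing on graphs is when it pays to choose the sampled nodes. Chen, Varma, Singh and Kovačević [1], [2] compared random with experimentally designed sampling. They found that design improves the convergence rate on irregular graphs, while the rates agree on graphs such as rings. Equal rates, however, leave the sampling problem open. A designed set of $K$ nodes determines a signal with $K$ frequency components [3], and $(1+\varepsilon)K$ designed nodes do so stably [4], [5]. We call $K$ samples the *Nyquist rate*. Does random sampling attain it when all nodes of the graph look alike?

The existing bounds do not show this. On a vertex-transitive graph, the estimator of [1] recovers a noiseless bandlimited signal from $m$ random samples with relative mean square error $(K-1)/m$. The randomized Kaczmarz method improves this to $(1-1/K)^m$ [6]. The guarantees for least squares require order $K\log K$ samples [3], [7], [8]. At $m=(1+\varepsilon)K$, none of these gives a small error.

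In this paper, we show that the answer is yes, in mean square, for large low-frequency bands on every connected vertex-transitive graph. There is no assumption on the degree, the volume growth or the symmetry group. More generally, we show that subgroups are the only possible obstruction, for any band invariant under a finite transitive group. We work out the consequences on three families of graphs. All proofs are in the appendices.

## II. Discrete Signal Processing on Graphs

We consider a finite simple undirected graph with $N$ nodes, and a group $G$ of automorphisms that is transitive on the nodes. Let $d$ be the degree. The graph shift $\mathrm A$ is the adjacency matrix divided by $d$, with eigenvalues $1=\lambda_0\ge\dots\ge\lambda_{N-1}$. The Laplacian is $d(I-\mathrm A)$. A graph signal is a vector $\mathbf x\in\mathbb C^N$, and its frequency components $\widehat x_j$ are its coordinates in an orthonormal eigenbasis of $\mathrm A$.

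A *band* is a $G$-invariant subspace $\mathcal B\subset\mathbb C^N$. Let $K$ be its dimension, and let the columns of $V\in\mathbb C^{N\times K}$ be an orthonormal basis. Write $\mathbf x_{\mathcal B}=VV^*\mathbf x$, and attach to node $i$ the vector $\phi_i=\sqrt{N/K}\,V^*e_i$.

The action of $G$ on $\mathcal B$ gives a unitary representation $\rho$ on $\mathbb C^K$ with $\phi_{gi}=\rho(g)\phi_i$. Fix a node $o$ and put
$$v=\phi_o,\qquad \phi(g)=\rho(g)v,\qquad k(g)=\langle\phi(g),v\rangle .$$
We call $k$ the *kernel* of the band. With the measure $\nu(X)=K|X|/|G|$ on $G$,
$$\|\phi(g)\|=1,\qquad \int\phi(g)\phi(g)^*\,d\nu=I,\qquad \int|k|^2\,d\nu=1. \tag{1}$$

## III. Problem Formulation

We recall two classes of smooth signals, introduce the quantity that controls random sampling, and describe the sampling strategies.

### A. Graph Signal Model

**Definition 1** ([1]). A signal is *bandlimited*, $\mathbf x\in\mathrm{BL}(K)$, when $\widehat x_j=0$ for $j\ge K$. It is *approximately bandlimited*, $\mathbf x\in\mathrm{ABL}(K,\beta,\mu)$, when
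$$\sum_{j\ge K}(1+j^{2\beta})|\widehat x_j|^2\le\mu\|\mathbf x\|^2 .$$

When $\lambda_{K-1}>\lambda_K$, the space $\mathrm{BL}(K)$ is a sum of eigenspaces and hence a band. Its *cutoff* is $\omega=d(1-\lambda_{K-1})$, the largest Laplacian eigenvalue in it.

**Definition 2.** The *subgroup coherence* of a band is
$$\gamma=\max_{H\le G}\ \frac{K}{[G:H]}\Big(\frac1{|H|}\sum_{h\in H}|k(h)|^2\Big)^2 .$$

The term for $H$ is the product of two numbers in $[0,1]$: the average of $|k|^2$ on $H$, and the share of the energy of $k$ carried by $H$. Thus $\gamma$ is small unless some subgroup makes both substantial. The following theorem gives two cases in which no subgroup can.

**Theorem 1.** Every band has $\gamma\ge1/K$. Moreover:

(a) If the graph is connected and $\lambda_{K-1}>\lambda_K$, then $\mathrm{BL}(K)$ has $\gamma\le\max\{4/K,\,12\sqrt\omega\}$.

(b) If $G$ has no subgroup of index strictly between $K/R$ and $RK$, then every band of dimension $K$ has $\gamma\le1/R$.

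### B. Sampling & Recovery

We observe $\mathbf y=\Psi\mathbf x+\xi\in\mathbb C^m$. The operator $\Psi$ reads the signal at $m$ nodes. The noise $\xi$ is independent of $\Psi$ and has independent centered entries of variance $\sigma^2$.

In *random sampling*, the nodes are independent and uniform. In *experimentally designed sampling*, they are chosen in advance from the graph. In *active sampling*, they may also depend on earlier observations. The recovered signal is denoted by $\mathbf x'$.

## IV. Recovery Strategy

### A. Recovery Strategy based on Random Sampling

We use regularized least squares.

**Algorithm 1.** Given $t>0$, draw $m$ random nodes and form $\Phi=\sqrt{N/K}\,\Psi V$. Return
$$\mathbf x'=\sqrt{N/K}\;V(\Phi^*\Phi+tI)^{-1}\Phi^*\mathbf y .$$

Our main result is the following.

**Theorem 2.** For all $\varepsilon,\delta\in(0,1)$ there exist $\gamma_0,t>0$, depending only on $\varepsilon$ and $\delta$, with the following property. For every vertex-transitive graph, every band with $\gamma\le\gamma_0$, and $m=\lceil(1+\varepsilon)K\rceil$ random samples,
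$$\mathbb E\,(I+\Phi^*\Phi/t)^{-1}\preceq\delta I. \tag{2}$$
Consequently, for every signal $\mathbf x$, Algorithm 1 satisfies
$$\mathbb E\|\mathbf x'-\mathbf x_{\mathcal B}\|^2\le2\delta\|\mathbf x_{\mathcal B}\|^2+\frac1t\Big(\|\mathbf x-\mathbf x_{\mathcal B}\|^2+N\sigma^2\Big). \tag{3}$$

By (2), the expected number of eigenvalues of $\Phi^*\Phi$ below $t$ is at most $2\delta K$. The scale $N\sigma^2$ in (3) is the natural one, since least squares on any $2K$ nodes has noise error at least $N\sigma^2/2$.

The main idea is as follows. If more than $K$ samples leave many nodes undetermined, a dimension count shows that the remaining uncertainty is nearly one-dimensional on many sets of about $N/K$ nodes. These sets lie largely in translates of an approximate group, which has a locally compact limit. A compact open subgroup of the limit would make $\gamma$ large. Otherwise the limit contains a copy of $\mathbb R$, and the uncertainty has low rank along progressions in it. This forces an atom in a spectral measure that has none. The argument uses compactness, so it gives no explicit values of $\gamma_0$ and $t$.

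### B. Recovery Strategy based on Experimentally Designed Sampling

Design cannot improve on the sample count of Theorem 2. It can provide exact and stable recovery of all signals in the band from one sampling set, and for this only a small fraction of the nodes has to be designed.

**Theorem 3.**

(a) Any sampling strategy, including an active one, with $m$ noiseless samples and any estimator has
$$\sup_{0\ne\mathbf x\in\mathcal B}\ \mathbb E\|\mathbf x'-\mathbf x\|^2/\|\mathbf x\|^2\ \ge\ 1-m/K .$$

(b) For all $\varepsilon,\delta\in(0,1)$ there exist $\gamma_0,c>0$ such that the following holds when $V$ is real and $\gamma\le\gamma_0$. With probability at least $1-\delta$, one can add at most $\varepsilon K$ designed nodes to $\lceil(1+\varepsilon)K\rceil$ random ones so that the combined list $\mathcal M$ satisfies
$$\frac NK\sum_{i\in\mathcal M}|x_i|^2\ge c\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in\mathcal B .$$

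### C. Sampling Rates

Signals in $\mathrm{ABL}(K,\beta,\mu)$ have energy at most $\mu K^{-2\beta}\|\mathbf x\|^2$ outside $\mathrm{BL}(K)$. Theorems 1(a) and 2 therefore give the following.

**Corollary 1.** For all $\varepsilon,\delta\in(0,1)$ there exist $K_0,\omega_0,t,C>0$ with the following property. Take any connected vertex-transitive graph and any $K\ge K_0$ with $\lambda_{K-1}>\lambda_K$ and cutoff $\omega\le\omega_0$. Then Algorithm 1 with $\lceil(1+\varepsilon)K\rceil$ random samples satisfies
$$\mathbb E\|\mathbf x'-\mathbf x\|^2\le\big(\delta+C\mu K^{-2\beta}\big)\|\mathbf x\|^2+CN\sigma^2$$
for all $\mathbf x\in\mathrm{ABL}(K,\beta,\mu)$.

Together with Theorem 3(a), this shows that as $K\to\infty$ and $\omega\to0$, random, designed and active sampling all have the same threshold $m/K=1$ for mean square recovery of bandlimited signals. The corollary applies to discrete tori, Heisenberg graphs and lamplighter graphs with the same constants. It says nothing about expanders, which have no large band with small cutoff. Theorem 2 still applies to them whenever $\gamma$ is small.

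### D. Relation to Sampling Theory on Graphs

The $K\log K$ guarantees in [3], [7] bound the smallest singular value of $\Phi$. For that purpose the logarithm is unavoidable in general [8]. The sampling schemes in [4], [5] remove it by choosing the nodes jointly. Theorem 2 keeps the nodes independent and uniform, and gives up control of a small fraction of the singular values.

Such control was known for special matrices whose limiting spectrum can be computed, including Fourier matrices with random frequencies [9] or lacunary frequencies [10]. Theorem 2 needs no randomness in the band and no limiting law.

### E. Relation to Erasure Codes and Approximate Groups

The closest earlier theorem in spirit is that doubly transitive linear codes achieve capacity on the erasure channel [11]. This was later extended to somewhat weaker symmetry [12]. Those proofs use symmetry to make every sample have little influence on the recovery of a given node. That is false here, because one nearby sample almost determines a smooth signal at a node. We assume only transitivity, and we also require stability under noise.

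We borrow three further ideas. The passage from approximate groups to locally compact groups is due to Hrushovski [13] and Breuillard, Green and Tao [14]. The splitting of a vector in Step 3 of Appendix C follows the Jacobs–de Leeuw–Glicksberg decomposition [15]. Lemma 2 uses a regularized form of Forster's isotropic position [16].

## V. Examples

**Ring Graph of Prime Order.** Let $N$ be prime and $G=\mathbb Z_N$. Any $K$ Fourier vectors span a band, and Theorem 1(b) gives $\gamma\le\max\{1/K,K/N\}$. So (2) holds for *every* set of $K$ frequencies with $1/\gamma_0\le K\le\gamma_0N$. Chebotarëv's theorem says that all square submatrices of this Fourier matrix are nonsingular. In this range of $K$, we obtain a stable counterpart for arbitrary columns and slightly more random rows.

**Torus.** Let $E\subset\mathbb Z^D$ be any set of $K\ge1/\gamma_0$ frequencies, in any dimension $D$. Apply Theorems 1(b) and 2 to $G=\mathbb Z_q^D$, and let the prime $q$ tend to infinity. The expectation in (2) is a Riemann sum of a continuous function. Hence (2) holds for
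$$\Phi=K^{-1/2}\big(e^{2\pi i\langle n,\theta_j\rangle}\big)_{j\le m,\ n\in E},$$
with $\theta_j$ independent and uniform on $[0,1]^D$. The constants depend neither on $E$ nor on $D$.

Deleting $m-K$ rows creates at most $m-K$ new eigenvalues below $t$. It follows that no limit of the expected spectral laws of these square random Vandermonde matrices has an atom at zero. Tucci and Whiting [10] observed this numerically for consecutive frequencies.

**Ring of Cliques.** Take the Cartesian product of an $n$-cycle and a clique on $q\ge5$ nodes. For odd $K\le n$, the signals in $\mathrm{BL}(K)$ are constant on cliques, and $\omega\le(\pi K/n)^2$. Random sampling gives at most one independent measurement for each clique that it hits. If $K/n\to\alpha$ and $m/K\to1+\varepsilon$, the proof of Theorem 3(a) gives an asymptotic relative error of at least
$$1-\big(1-e^{-(1+\varepsilon)\alpha}\big)/\alpha .$$
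This is positive for $\alpha=2\varepsilon<1$, whereas $K$ designed samples recover the signal exactly. Thus, for small $\delta$, Corollary 1 requires $\omega_0\le4\pi^2\varepsilon^2$. Letting $q$ grow shows that $K/N\to0$ cannot replace the condition on the cutoff.

## VI. Conclusions

We showed that random sampling attains the Nyquist rate in mean square for every invariant band of small subgroup coherence. This includes all large low-frequency bands on connected vertex-transitive graphs. For such bands, neither design nor feedback saves a constant fraction of the samples. Explicit constants remain open. So does the exact threshold for an individual band whose subgroup coherence is not small.

## Appendix A. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Taking $H=G$ gives $\gamma\ge1/K$. For any subgroup $H$, let $a$ be the average of $|k|^2$ on $H$. By (1), $a\le1$ and $\nu(H)a\le1$. So $\nu(H)a^2\le\min\{\nu(H),1/\nu(H)\}$, which proves (b).

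For (a), the sum $\sum_{j\sim i}\|\phi_i-\phi_j\|^2$ does not depend on $i$. Its total over $i$ is $2(N/K)\operatorname{tr}(V^*d(I-\mathrm A)V)\le2N\omega$. Thus $\|\phi_i-\phi_j\|\le\sqrt{2\omega}$ on every edge. Put
$$f(i)=\frac1{|H|}\sum_{h\in H}|\langle\phi_i,\phi(h)\rangle|^2 .$$
This function is $H$-invariant, has mean $1/K$, and equals $a$ at $o$. Its square root changes by at most $\sqrt{2\omega}$ along an edge.

If $f\ge a/4$ everywhere, then $\nu(H)a^2\le a\le4/K$. Otherwise, let $\ell$ be the distance from the orbit $Ho$ to $\{f<a/4\}$, so that $\ell\sqrt{2\omega}\ge\sqrt a/2$. The nodes at distances $0,\dots,\ell-1$ from $Ho$ form $\ell$ nonempty $H$-invariant sets. Each has at least $N/[G:H]$ nodes. Hence $\ell\,\nu(H)\,a/4\le1$, and $\nu(H)a^2\le\nu(H)a^{3/2}\le8\sqrt{2\omega}$. ∎

*Proof of Theorem 3.* (a) Let $\mathbf x$ be standard Gaussian in $\mathcal B$. Given the observations and the internal randomness of the strategy, the component of $\mathbf x$ in the common kernel of the measurements is still standard Gaussian. The mean square error is therefore at least the expected dimension of that kernel, which is at least $K-m$. Since $\mathbb E\|\mathbf x\|^2=K$, the claim follows.

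(b) We use the dual set spectral sparsification lemma of [17]. It states that if $\sum_{i\le N}a_ia_i^T=I_q$, $\sum_{i\le N}b_ib_i^T=I_K$ and $q<r\le N$, then there are weights $s_i\ge0$, at most $r$ of them nonzero, with
$$\sum s_ia_ia_i^T\succeq(1-\sqrt{q/r})^2I,\qquad \sum s_ib_ib_i^T\preceq(1+\sqrt{K/r})^2I .$$

Let $q=\lfloor\varepsilon K/4\rfloor$, which is at least $\varepsilon K/8$ when $\gamma_0$ is small. Apply Theorem 2 with $\varepsilon\delta/16$ in place of $\delta$. By Markov's inequality, with probability at least $1-\delta$, at most $q$ eigenvalues of $\Phi^*\Phi$ lie below $t$. Let $\mathcal S$ be the span of the $q$ lowest eigenvectors.

Apply the lemma with $r=4q$, $b_i=\sqrt{K/N}\phi_i$, and $a_i$ the projection of $b_i$ on $\mathcal S$. Then $S=\sum s_ib_ib_i^T$ satisfies $S\preceq CI$ with $C=C(\varepsilon)$, and $u^*Su\ge\|u\|^2/4$ on $\mathcal S$. Since $s_i\|b_i\|^2\le C$, we also have $S\preceq C\sum_{s_i>0}\phi_i\phi_i^*$. For $u=u_0+u_1$ with $u_0\in\mathcal S$ and $u_1\perp\mathcal S$,
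$$\|u_1\|\le\|\Phi u\|/\sqrt t,\qquad \|u_0\|/2\le\|S^{1/2}u\|+\sqrt C\,\|u_1\| .$$
Adding the nodes with $s_i>0$ proves (b). ∎

## Appendix B. Two Lemmas

From now on, $x,y$ denote elements of $G$, and $\mathbb E_x$ is the uniform average. Let $g_1,g_2,\dots$ be independent and uniform in $G$, so that the nodes $g_jo$ are random samples. Put
$$\Sigma_m=\Big(I+\frac1t\sum_{j\le m}\phi(g_j)\phi(g_j)^*\Big)^{-1},\qquad R_m(x)=\phi(x)^*\Sigma_m\phi(x).$$
Let $h_m(\tau)=\Pr(R_m(x)>\tau)$, with $x$ uniform and independent of the samples. The matrices $\Sigma_m$ decrease with $m$. The law of each is unchanged by conjugation with any $\rho(x)$; we call this *invariance*.

For $0\prec\Sigma\preceq I$, write $\psi=\Sigma^{1/2}\phi$ and define
$$B_x=\{y:\operatorname{dist}(\psi(x),\mathbb C\psi(y))^2\le\eta\},\qquad \Delta_\eta(\Sigma)=\mathbb E_x\int_{B_x}|\langle\psi(x),\psi(y)\rangle|^2\,d\nu(y).$$
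The set $B_x$ consists of the places where one more exact sample would nearly determine the signal at $x$. By (1), $\Delta_\eta\le1$.

**Lemma 1.** For $\tau,\eta>0$ and $0<\theta<1$,
$$h_m(\tau)\le\frac{K}{(1-\theta)m}\,h_m(\eta)+\frac1\tau\Big(t+\sqrt{\mathbb E\Delta_\eta(\Sigma_{m-1})/\theta}\Big).$$

*Proof.* Let $\Sigma^{(j)}$ be $\Sigma_m$ with sample $j$ omitted. Put $r_j=\phi(g_j)^*\Sigma^{(j)}\phi(g_j)$ and $J=\{j\le m:r_j>\tau\}$. Then $\mathbb E|J|=mh_{m-1}(\tau)\ge mh_m(\tau)$. Define
$$u_j=(tI+\Phi^*\Phi)^{-1}\phi(g_j)=\frac{\Sigma^{(j)}\phi(g_j)}{t+r_j},\qquad Z=\int_{\{R_m\le\eta\}}\phi\phi^*\,d\nu .$$
Let $\Pi$ be the spectral projection of $Z$ for $[0,\theta]$. Then $I-\Pi\preceq Z/\theta$ and $(1-\theta)\Pi\preceq I-Z$. In particular, $\mathbb E\operatorname{rank}\Pi\le Kh_m(\eta)/(1-\theta)$.

Consider the $J\times J$ matrices $M=(\phi(g_i)^*u_j)$ and $M'=(\phi(g_i)^*\Pi u_j)$. The first is a principal submatrix of $\Phi(tI+\Phi^*\Phi)^{-1}\Phi^*$, so $0\preceq M\preceq I$. In the nuclear norm,
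$$\|I-M\|_*=\sum_{j\in J}\frac t{t+r_j}\le\frac{mt}\tau,\qquad \|M-M'\|_*\le\Big(\frac m\theta\sum_{j\in J}u_j^*Zu_j\Big)^{1/2}.$$
The second bound uses $\|XY\|_*\le\|X\|_F\|Y\|_F$. Since $I-M'$ is the identity on $\ker M'$,
$$|J|\le\operatorname{rank}\Pi+\|I-M\|_*+\|M-M'\|_* . \tag{4}$$

With $\psi=(\Sigma^{(j)})^{1/2}\phi$, the Sherman–Morrison formula gives
$$R_m(x)=\|\psi(x)\|^2-\frac{|\langle\psi(x),\psi(g_j)\rangle|^2}{t+r_j}\ge\operatorname{dist}(\psi(x),\mathbb C\psi(g_j))^2 .$$
So $R_m(x)\le\eta$ implies $g_j\in B_x$. As $g_j$ is independent of $\Sigma^{(j)}$, we get $\mathbb E[1_{j\in J}\,u_j^*Zu_j]\le\tau^{-2}\,\mathbb E\Delta_\eta(\Sigma_{m-1})$. Take expectations in (4) and apply Jensen's inequality. ∎

Let $\operatorname{rk}_\alpha$ denote the number of singular values larger than $\alpha$. The next lemma turns linear relations that vary with the location into one relation that does not.

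**Lemma 2.** Suppose that $w\in\mathbb C^K$ satisfies
$$\int\rho(x)ww^*\rho(x)^*\,d\nu(x)\preceq I. \tag{5}$$
Let $W\in\mathbb C^{K\times n}$, let $\|T\|\le1$, and let $\alpha,\theta,\Lambda>0$. Put $\bar r=\mathbb E_x\operatorname{rk}_\alpha(T\rho(x)W)$. Then there are a unit vector $p\in\mathbb C^n$ and a matrix $0\preceq Q\preceq I$ commuting with $\rho$ such that
$$\|Q^{1/2}Wp\|^2\le\frac3\Lambda,\qquad \|Q^{1/2}w\|^2\ge\mathbb E_x\|T\rho(x)w\|^2-\theta-\frac{4\bar r}n-\frac{n\Lambda\alpha^2}\theta .$$

*Proof.* For an $n\times n$ matrix $B$, the matrix $\mathcal F(B)=\int\rho(x)WBW^*\rho(x)^*d\nu$ commutes with $\rho$. Minimize
$$\frac1K\log\det(I+\mathcal F(B))-\frac2n\log\det B\qquad\text{over }0\prec B\preceq\Lambda I .$$
A minimizer $B$ exists, because the objective tends to infinity as $\det B\to0$. Put $F=\mathcal F(B)$. The gradient at $B$ is $W^*(I+F)^{-1}W-\frac2nB^{-1}$. Every negative semidefinite direction is feasible, so
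$$W^*(I+F)^{-1}W\preceq\tfrac2nB^{-1}. \tag{6}$$
The derivative in direction $B$ is $\frac1K\operatorname{tr}F(I+F)^{-1}-2<0$, so that direction is not feasible. Hence $\|B\|=\Lambda$, and $B\succeq\Lambda pp^*$ for a unit vector $p$.

Let $W_x=\rho(x)WB^{1/2}$. There is an orthogonal projection $\Pi_x$ of rank $\operatorname{rk}_\alpha(T\rho(x)W)$ with $\|TW_x(I-\Pi_x)\|\le\sqrt\Lambda\,\alpha$. Split $F=F_1+F_2$, where $F_1=\int W_x\Pi_xW_x^*\,d\nu$. Both parts are positive semidefinite. By (6) and the choice of $\Pi_x$,
$$\operatorname{tr}(I+F)^{-1}F_1\le2K\bar r/n,\qquad \operatorname{tr}TF_2T^*\le Kn\Lambda\alpha^2 .$$

The first bound gives a subspace $\mathcal S_1$ of codimension at most $4K\bar r/n$ on which $u^*F_1u\le\frac12u^*(I+F)u$. On $\mathcal S_1$ we thus have $u^*Fu\le\|u\|^2+2u^*F_2u$.

Let $\mathcal S_2$ be the spectral subspace of $T^*T$ for eigenvalues above $\theta$. The second bound gives a subspace $\mathcal S_3\subset\mathcal S_2$, of codimension at most $Kn\Lambda\alpha^2/\theta$ in $\mathcal S_2$, on which $u^*F_2u\le\|u\|^2$.

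Let $\Pi$ project onto $\mathcal S_1\cap\mathcal S_3$, where $u^*Fu\le3\|u\|^2$. Set $Q=\mathbb E_x\rho(x)^*\Pi\rho(x)$. Then $\Lambda\|Q^{1/2}Wp\|^2\le\frac1K\operatorname{tr}\Pi F\le3$.

Finally, $T^*T\preceq\theta I+\Pi+\Pi'$, where $\Pi'$ projects onto the orthogonal complement of $\mathcal S_1\cap\mathcal S_3$ in $\mathcal S_2$. By (5), $\mathbb E_x\|\Pi'\rho(x)w\|^2\le\operatorname{rank}\Pi'/K$. This gives the second inequality. ∎

## Appendix C. The Average Error

**Proposition 1.** Fix $\varepsilon\in(0,1)$. Along any sequence of bands and parameters with $\gamma\to0$ and $t\to0$,
$$\frac1K\,\mathbb E\operatorname{tr}\Sigma_{\lfloor(1+\varepsilon)K\rfloor}\to0 .$$

We use three published results. A *$C$-approximate group* is a symmetric set $P$ containing the identity such that $C$ left translates of $P$ cover $P^2$.

- **Balog–Szemerédi–Gowers theorem** [18, Lemma 4.3, Theorems 4.6 and 5.2]. Suppose a finite subset $A$ of a group has at least $|A|^3/C$ solutions of $x^{-1}y=x'^{-1}y'$. Then there are a $C'$-approximate group $P$ and an element $g$ with $|P|\le C'|A|$ and $|A\cap gP|\ge|A|/C'$. The constant $C'$ depends only on $C$.
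- **Structure of locally compact groups** [19]. A locally compact group has a compact open subgroup or a closed subgroup isomorphic to $\mathbb R$. The first holds when the identity component is compact, by van Dantzig's theorem. The second holds otherwise, by the Gleason–Yamabe and Iwasawa theorems.
- **Efron–Stein inequality** [20, Theorem 3.1]. If $F$ is a function of independent variables and $F^{(j)}$ does not depend on the $j$th, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$.

*Proof.* Suppose not, and pass to a subsequence on which the quantity is bounded below. By Theorem 1, $K\to\infty$. We suppress the index of the sequence. The positive constants $c,C$ do not depend on it and may change from line to line.

Let $m$ be uniform on the integer interval
$$\mathcal I=\{m:(1+\varepsilon/2)K\le m<\lfloor(1+\varepsilon)K\rfloor\},$$
independently of the samples. Eventually $|\mathcal I|\ge\varepsilon K/3$. Put $T=\Sigma_m^{1/2}$ and $\psi=T\phi$.

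**Step 1: sets on which the uncertainty is nearly one-dimensional.** Let $h(\tau)=\limsup\mathbb E_mh_{m+1}(\tau)$. Since $\mathbb E_xR_m(x)=\operatorname{tr}\Sigma_m/K$ and $R_m\le1$, we have $h(0+)>0$.

Apply Lemma 1 to $m+1$ samples with $\theta=\varepsilon/4$, noting that $(1-\theta)(1+\varepsilon/2)>1$. If $\limsup\mathbb E\Delta_\eta(\Sigma_m)$ tended to zero with $\eta$, then letting $\eta\to0$ and afterwards $\tau\to0$ would give $h(0+)<h(0+)$. So there are $b>0$, a further subsequence, and values $\eta\to0$ along it, with $\mathbb E\Delta_\eta(\Sigma_m)\ge2b$. The event $\Delta_\eta(\Sigma_m)\ge b$ then has probability at least $b$.

Work on this event. The inner integral in $\Delta_\eta$ is at most $\min\{\|\psi(x)\|^2,\nu(B_x)\}$. Hence both of these numbers are at least $b/2$ on a set $X$ with $\nu(X)\ge bK/2$.

Choose a maximal family of points $x_j\in X$ with disjoint sets $B_{x_j}$. It has at most $2K/b$ members. Assign each $x\in X$ to some $j$ for which $B_x$ meets $B_{x_j}$. The sine of the angle is a metric on lines, so
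$$\operatorname{dist}(\psi(x),\mathbb C\psi(x_j))\le\zeta:=2\sqrt{2\eta/b}\to0 .$$
Discard the classes of measure less than $b^2/8$, and call the others *cells*. The cells are disjoint and have total measure at least $bK/4$.

Once $\zeta^2\le b/4$, each cell $A$ has a unit vector $\ell$ with $|\langle\phi(x),T\ell\rangle|^2\ge b/4$ on $A$. By (1), $\nu(A)\le4/b$. Also, every nonempty $A'\subset A$ satisfies
$$\mathbb E_{x,y\in A'}|k(x^{-1}y)|^2=\big\|\mathbb E_{x\in A'}\phi(x)\phi(x)^*\big\|_F^2\ge b^2/16 .$$
Let $D=\{|k|^2\ge b^2/32\}$. Then $\nu(D)\le32/b^2$, and
$$x^{-1}y\in D\text{ for at least a fraction }b^2/32\text{ of the pairs in }A'\times A'. \tag{7}$$

**Step 2: a common approximate group.** By (7) and the Cauchy–Schwarz inequality, each cell $A$ has at least $c|A|^3$ solutions of $x^{-1}y=x'^{-1}y'$. So there is a $C$-approximate group $P_A$ with $\nu(P_A)\le C$ and $\nu(A\cap gP_A)\ge c$ for some $g$. Applying (7) to $A\cap gP_A$ gives $\nu(D\cap P_A^2)\ge c$.

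Draw $x$ uniformly and independently of $T$. With probability at least $b^2/4$, the event of Step 1 holds and $x$ lies in a cell. Condition on this, and let $A$ be that cell. For an independent copy $A_0$ of $A$,
$$\mathbb E\,\nu(P_A^2\cap P_{A_0}^2)\ge\int_D\Pr(g\in P_A^2)^2\,d\nu(g)\ge c .$$
Fix a value of $A_0$ for which $S=P_A^2\cap P_{A_0}^2$ has measure at least $c$ with probability at least $c$.

In that case, a maximal disjoint family of translates $gS$ with $g\in P_A$ lies in $P_A^3$, and so has at most $C$ members. Thus $C$ left translates of $SS^{-1}\subset P_{A_0}^4$ cover $P_A$. Some left translate of $P_{A_0}^4$ therefore meets $A$ in measure at least $c$. Given $T$ and $A$, the point $x$ is uniform in $A$, so it lies in this translate with probability at least $c$. When it does, $\nu(A\cap xP)\ge c$, where $P=P_{A_0}^8$.

The set $P$ is a deterministic $C$-approximate group with $c\le\nu(P)\le C$. By invariance we may move $x$ to the identity. We obtain $c_0>0$ such that, with probability at least $c_0$, there are a set $A\subset P$ and a unit vector $\ell$ with
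$$\nu(A)\ge c_0,\qquad \|T\phi(g)\|\ge c_0\ \text{ and }\ \operatorname{dist}(T\phi(g),\mathbb C\ell)\le\zeta\quad\text{for }g\in A. \tag{8}$$

**Step 3: a locally compact limit.** Fix a nonprincipal ultrafilter on the sequence. "Most terms" will mean a set of terms in the ultrafilter. Let $\mathbf P$ be the ultraproduct of the sets $P$, and $\mathcal H$ the Hilbert ultraproduct of the spaces $\mathbb C^K$. We keep the symbols $\rho,v,k$ for their limits, and $\nu$ for the Loeb measure. Ultraproducts of sets are called *internal*. We use *saturation*: countably many internal sets with the finite intersection property have a common point.

Let $L=\bigcup_j\mathbf P^j$, which is a group. Each $\mathbf P^j$ is covered by finitely many left translates of $\mathbf P$, and so has finite measure. Define
$$Y=\{u\in\mathcal H:\rho(\mathbf P)u\text{ is totally bounded}\}.$$
This is a closed subspace. For $u\in Y$, every $\rho(\mathbf P^j)u$ is totally bounded, so $Y$ and $Y^\perp$ are $L$-invariant. Write $v=w+z$ with $w\in Y$ and $z\perp Y$. We claim that
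$$\text{for every }u\in\mathcal H,\qquad\langle\rho(g)z,u\rangle=0\ \text{ for almost every }g\in L. \tag{9}$$

Let $C_j$ be the ultraproduct of the matrices $\int_{P^j}\rho(g)zz^*\rho(g)^*d\nu$, formed with representatives of $z$. These matrices are positive with bounded traces, so $C_j$ is compact. For $g\in\mathbf P$ we have $\rho(g)C_j\rho(g)^*\preceq C_{j+1}$. Hence $\rho(g)C_j^{1/2}$ equals $C_{j+1}^{1/2}$ times a contraction, and the range of $C_j^{1/2}$ lies in $Y$. But
$$\|C_j^{1/2}u\|^2=\int_{\mathbf P^j}|\langle\rho(g)z,u\rangle|^2\,d\nu$$
vanishes for $u\in Y$. So $C_j=0$, which proves (9).

Let $Y_0$ be the closed span of $\rho(L)w$; it is separable. Take any sequence of outcomes satisfying (8), with ultraproducts $T,A,\ell$. For $g\in A$ we have $T\rho(g)v\in\mathbb C\ell$. Thus $T\rho(g)z$ lies in the closure of $TY_0+\mathbb C\ell$. By (9), it is also orthogonal to this separable space for almost every $g$. Therefore
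$$T\rho(g)w\in\mathbb C\ell\ \text{ and }\ \|T\rho(g)w\|\ge c_0\qquad\text{for almost every }g\in A. \tag{10}$$
In particular, $w\ne0$.

For $\beta>0$, let $U_\beta=\{g\in\mathbf P^2:\|\rho(g)w-w\|<\beta\}$. Finitely many left translates of $U_\beta$ cover $\mathbf P$, so $\nu(U_\beta)>0$. This has two consequences.

First, by (9), the average of $\rho(g)v$ over an internal subset of $U_\beta$ of positive measure is within $\beta$ of $w$. Since $\beta$ is arbitrary, we may choose the representatives of $w$ in the convex hull of $\{\phi(g):g\in G\}$. They then have norm at most one, and they satisfy (5) by (1) and convexity.

Second, $k_w(g)=\langle\rho(g)w,w\rangle$ equals $k(g)$ almost everywhere on $L$, by (9). So $\int_L|k_w|^2d\nu\le1$. If $|k_w(g)|\ge2\beta$, then $|k_w|\ge\beta$ on $gU_\beta$. A maximal disjoint family of such translates is therefore finite, and
$$\{g\in L:|k_w(g)|\ge2\beta\}\subset\mathbf P^j\quad\text{for some }j. \tag{11}$$

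Let $\pi(g)=\rho(g)|_{Y_0}$, and give $\mathcal G=\pi(L)$ the strong operator topology. It is a separable metrizable group. Each $\pi(\mathbf P^j)$ is compact. Indeed, any sequence in it has a subsequence converging on a countable dense subset of $Y_0$, and saturation provides an element of $\mathbf P^j$ with the limiting values.

By (11), the neighborhood $\{h:|\langle hw,w\rangle|>\|w\|^2/2\}$ of the identity has its preimage in some $\mathbf P^j$. It follows that:

- $\mathcal G$ is locally compact, and the preimage of every compact set lies in some $\mathbf P^j$;
- the image of $\nu$ is a left and right Haar measure on $\mathcal G$;
- $\langle hw,w\rangle$ vanishes at infinity on $\mathcal G$, again by (11).

Here $\pi$ is measurable because preimages of open sets are countable unions of internal sets.

Suppose that $\mathcal G$ has a compact open subgroup, with preimage $H\subset\mathbf P^j$. Both $H$ and $\mathbf P^j\setminus H$ are countable unions of internal sets, so $H$ is internal by saturation. By Łoś's theorem, $H$ is an ultraproduct of subgroups. Also $0<\nu(H)<\infty$ and $\int_H|k|^2d\nu=\int_H|k_w|^2d\nu>0$. This gives
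$$\lim\gamma\ge\nu(H)^{-1}\Big(\int_H|k|^2d\nu\Big)^2>0,$$
contrary to the hypothesis.

Hence $\mathcal G$ contains a closed copy of $\mathbb R$. Lifting its points $1/l$ gives elements $s_l\in L$ such that
$$\pi(s_l)\to1\ \text{ as }l\to\infty,\qquad\langle\rho(s_l)^iw,w\rangle\to0\ \text{ as }|i|\to\infty\text{ for each }l. \tag{12}$$

**Step 4: rank one along a progression, with positive probability.** Fix $n$. Using representatives of $w$ and $s_l$, form the $K\times n$ matrix
$$W=[\,w,\ \rho(s_l)w,\ \dots,\ \rho(s_l)^{n-1}w\,].$$
We claim that there is $c_1>0$, independent of $n$, for which one can choose $l$ so that, for every $\alpha>0$, most terms satisfy
$$\Pr\big(\|Tw\|\ge c_1,\ \operatorname{rk}_\alpha(TW)\le1\big)\ge2c_1. \tag{13}$$

Consider the bounded random variable
$$q_{l,\alpha}=\nu\{x\in P:\|T\rho(x)w\|\ge c_0/2,\ \operatorname{rk}_\alpha(T\rho(x)W)\le1\}.$$
Its limit is measurable on the Loeb probability space of outcomes. So is the monotone limit $q_l$ of these limits as $\alpha\to0$.

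Take an outcome satisfying (8), and let $\tilde A=\{h\in\pi(\mathbf P):Thw\in\mathbb C\ell\}$. This set is compact, and by (10) it contains $\pi(x)$ for almost every $x\in A$. Translation is continuous in $L^1(\mathcal G)$. So for each $i<n$, the Haar measure of $\tilde A\setminus\tilde A\,\pi(s_l)^{-i}$ tends to zero as $l\to\infty$. Hence all columns of $T\rho(x)W$ lie in $\mathbb C\ell$, except for a set of $x\in A$ whose measure tends to zero. Thus $\liminf_lq_l\ge c_0$ for this outcome.

These outcomes have probability at least $c_0$. By Fatou's lemma, $\mathbb Eq_l>c_0^2/2$ for some $l$. By invariance, in each term,
$$\mathbb Eq_{l,\alpha}=\nu(P)\Pr\big(\|Tw\|\ge c_0/2,\ \operatorname{rk}_\alpha(TW)\le1\big).$$
Since $\nu(P)\le C$, this proves (13).

**Step 5: low rank at almost all locations.** Take $n=r^2$ with $r\ge2$, and a term satisfying (13). Put $F_m=\min\{r,\operatorname{rk}_\alpha(\Sigma_m^{1/2}W)\}$. A new sample lowers $W^*\Sigma_mW$ by a positive semidefinite matrix of rank at most one. So $F_{m-1}-F_m\in\{0,1\}$. The Efron–Stein inequality gives $\operatorname{Var}F_m\le m\,\mathbb E(F_{m-1}-F_m)$, and hence
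$$\sum_{m\in\mathcal I}\operatorname{Var}F_m\le2Kr .$$

For at least $c_1|\mathcal I|$ values of $m$, the event in (13) has conditional probability at least $c_1$. Fix one of them with $\operatorname{Var}F_m\le6r/(\varepsilon c_1)$. Since
$$\operatorname{Var}F_m\ge(r-1)^2\Pr(F_m\le1)\Pr(F_m=r),$$
we get $\Pr(\operatorname{rk}_\alpha(TW)\ge r)\le24/(\varepsilon c_1^2r)$. We also have $\mathbb E\|Tw\|^2\ge c_1^3$.

By invariance, the same bounds hold with $T\rho(x)$ in place of $T$, for $x$ uniform. Put $a=c_1^3/2$. With probability at least $a$, we have $\mathbb E_x\|T\rho(x)w\|^2\ge a$. By Markov's inequality, with probability at least $1-a/2$, the fraction of $x$ with $\operatorname{rk}_\alpha(T\rho(x)W)\ge r$ is at most $48/(\varepsilon c_1^2ar)$. Some outcome $T$ has both properties, and so
$$\mathbb E_x\|T\rho(x)w\|^2\ge a,\qquad \mathbb E_x\operatorname{rk}_\alpha(T\rho(x)W)\le C_*\sqrt n. \tag{14}$$
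The constants $a$ and $C_*$ do not depend on $n$ or $\alpha$.

**Step 6: the contradiction.** Fix $n=r^2$ with $4C_*/\sqrt n\le a/4$, and take $l$ from Step 4. Let $\varsigma$ be the spectral measure of the unitary $U=\rho(s_l)$ at $w$. By (12) and Wiener's lemma, $\varsigma$ has no atoms.

Given $\Lambda>0$, set $\theta=a/4$ and choose $\alpha$ with $n\Lambda\alpha^2/\theta\le a/4$. Apply Lemma 2 to (14) and pass to the ultraproduct. We obtain a positive contraction $Q$ commuting with $U$, and a polynomial $p$ of degree less than $n$ with unit coefficient vector, such that
$$\|Q^{1/2}w\|^2\ge a/4,\qquad \|p(U)Q^{1/2}w\|^2\le3/\Lambda .$$
The spectral measure of $U$ at $Q^{1/2}w$ is at most $\varsigma$. Chebyshev's inequality therefore gives
$$\varsigma\{|p|^2\le24/(a\Lambda)\}\ge a/8 .$$
Let $\Lambda\to\infty$ along a subsequence on which $p$ converges. The limit is a nonzero polynomial whose zero set has $\varsigma$-measure at least $a/8$. That set is finite, so $\varsigma$ has an atom, a contradiction. ∎

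## Appendix D. Proof of Theorem 2

We pass from the trace to the operator norm by applying the estimator of [1] to a residual. Let $m=\lceil(1+\varepsilon)K\rceil$ and $m_0=\lfloor(1+\varepsilon/2)K\rfloor$, so that $m-m_0\ge\varepsilon K/2$.

By invariance, $\mathbb E\Sigma_m$ commutes with $\rho$. So does the projection $\Pi$ on its top eigenspace. If $\Pi$ has rank $K_1$, then $\|\Pi\phi(g)\|^2=K_1/K$ for all $g$.

Let $u$ be a standard complex Gaussian vector in $\mathbb C^K$. Observe $y_j=\phi(g_j)^*u$ plus independent complex Gaussian noise of variance $t$. The posterior covariance after $m$ observations is $\Sigma_m$. The least mean square error for estimating $\Pi u$ is therefore $K_1\|\mathbb E\Sigma_m\|$.

Let $u_0$ be the posterior mean after $m_0$ observations, and consider the estimator
$$\Pi u_0+\frac1{m-m_0}\sum_{m_0<j\le m}K\,\Pi\phi(g_j)\big(y_j-\phi(g_j)^*u_0\big).$$
Given $u$ and $u_0$, the summands are independent, with mean $\Pi(u-u_0)$ and second moment $KK_1(\|u-u_0\|^2/K+t)$. Comparing the error of this estimator with the least error gives
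$$\|\mathbb E\Sigma_m\|\le\frac2\varepsilon\Big(\frac1K\mathbb E\operatorname{tr}\Sigma_{m_0}+t\Big).$$
If (2) failed for some band for each choice $\gamma_0=t=1/n$, this inequality would contradict Proposition 1 with $\varepsilon/2$. This proves (2).

For (3), write $\mathbf x=Vu+\mathbf r$ with $\mathbf r\perp\mathcal B$. Then
$$V^*\mathbf x'-u=-\Sigma_mu+\sqrt{N/K}\,(\Phi^*\Phi+tI)^{-1}\Phi^*(\Psi\mathbf r+\xi).$$
Since $\Sigma_m^2\preceq\Sigma_m$, the first term has mean square at most $\delta\|u\|^2$. For the second, use $m\le2K$ together with
$$\|(\Phi^*\Phi+tI)^{-1}\Phi^*\|^2\le\frac1{4t},\qquad \mathbb E\|\Psi\mathbf r+\xi\|^2=m\big(\|\mathbf r\|^2/N+\sigma^2\big).$$
Its mean square is at most $(\|\mathbf r\|^2+N\sigma^2)/(2t)$. Twice the sum of the two bounds is (3). ∎
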